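# Exact iterated logarithm constants for recursive density estimates and partial sums under (α, β)-mixing conditions

Claude

*Autonomous unpublished manuscript*

Let $0<\alpha<1$, $\beta=1-\alpha$ and $\kappa=\min(\alpha,\beta)$. We consider $(\alpha,\beta)$-mixing sequences whose coefficients are at most $(\log n)^{-r+o(1)}$, $r>0$. For centred summands that are polynomially small compared with the standard deviation of their sum, which is to grow at most polynomially, we find all possible values of the constant in the law of the iterated logarithm, normalized by the true variance. They form an explicit interval $[c_-,c_+]$, which reduces to $\{1\}$ if and only if $r\ge\kappa$. The same bounds hold for recursive kernel estimators of joint and conditional densities of a stationary process, with polynomial bandwidths, at points where the densities are continuous and positive. For the univariate estimator with a compactly supported kernel, every value in $[1,c_+]$ is attained by a stationary process. Our examples with values below 1 are nonstationary.

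*recursive density estimate \* law of the iterated logarithm \* (α, β)-mixing \* maximal inequality*

## 1. Introduction

Suppose that a real stationary process $\{X_j;j\ge1\}$ is observed sequentially and that its joint and conditional densities are estimated by recursive kernel methods. For independent data, Wegman and Davies (1979) described the almost sure fluctuations of such estimators by a law of the iterated logarithm (LIL). Slower rates for mixing data were obtained by Masry and Györfi (1987) and Masry (1989). Cai (1991) came within a factor $(\log\log n)^\delta$ of the independent rate under $(\alpha,\beta)$-mixing. For polynomial bandwidths he needs coefficients of order $(\log n)^{-r}$ with $r>5\max(\alpha,\beta)$. Later rate results for kernel estimators include Zhao and Lin (2013).

For sums of stationary $\rho$-mixing variables with finite variance (the case $\alpha=\frac12$), Shao (1993) proved the LIL when $r>1$. Zhao and Woodroofe (2008) and Cuny (2017) proved it under projective conditions, the latter covering $\sum\rho(2^n)<\infty$. Versions with higher moments are collected in Lin and Lu (1996). All of these give sufficient conditions.

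Here we determine the mixing exponent at which the LIL stops holding, and what replaces it. The critical exponent is $\min(\alpha,\beta)$. Below it, the order of the fluctuations is still that of the LIL, but the constant can be larger or smaller than 1, and we compute its exact range. The main tool is a maximal inequality with the correct exponent. It is proved by cutting a large excursion into many mildly unlikely ones and applying the mixing inequality along an optimal binary tree.

Fix integers $0\le i_1<\dots<i_d$, put $X_j^*=(X_{j+i_1},\dots,X_{j+i_d})$, and assume that $X_j^*$ has a density $f_d$. For $1\le p<d$, let $f_p$ be the density of its first $p$ coordinates, and put $f(x_2|x_1)=f_d(x)/f_p(x_1)$ for $x=(x_1,x_2)$. Section 2 contains the results and the quoted lemmas. Section 3 contains the proofs.

## 2. Main results

For $\sigma$-algebras $\mathscr A,\mathscr B$ and $0<a<1$, put
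$$\lambda_a(\mathscr A,\mathscr B)=\sup\frac{|\operatorname{Cov}(U,V)|}{\|U\|_{1/a}\|V\|_{1/(1-a)}},$$
where $U$ is $\mathscr A$-measurable and $V$ is $\mathscr B$-measurable. If $\mathscr F_i^k$ is generated by the terms of a sequence with indices in $[i,k]$, its $(\alpha,\beta)$-mixing coefficients are $\lambda(n)=\sup_k\lambda_\alpha(\mathscr F_1^k,\mathscr F_{k+n}^\infty)$ (Bradley and Bryc, 1985). The same expression with $\lambda_{1/2}$ is $\rho(n)$. Throughout, $0<\alpha<1$, $r>0$, and the mixing assumption is
$$\lambda(n)\le(\log n)^{-r+o(1)}.\tag{2.1}$$
We write $\kappa=\min(\alpha,\beta)$, $b=r/\kappa$ and $t_n=\log\log n$.

Give a finite word in two letters the weight $\alpha^i\beta^j$, where $i$ and $j$ count the two letters. List the weights of all words, including the empty one, as $1=\pi_1\ge\pi_2\ge\cdots$. Let $\Psi=\Psi_r$ be the continuous function on $[0,\infty)$ with $\Psi(0)=0$ and
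$$\Psi'=1\ \text{ on }(0,b),\qquad \Psi'=\kappa\pi_m\ \text{ on }(mb,(m+1)b),\quad m\ge1.\tag{2.2}$$
It is concave and increasing, and it is unbounded because $\sum\pi_m=\infty$. Define
$$c_-=\min(1,b)^{1/2},\qquad c_+=(\Psi^{-1}(1))^{1/2}.\tag{2.3}$$
Both are continuous in $r$. We have $c_-=c_+=1$ if $r\ge\kappa$, and $c_-<1<c_+$ if $r<\kappa$.

### 2.1. Joint density estimators

Let $K_l$ be a bounded probability density on $\mathbb R^l$ with $\|u\|^lK_l(u)\to0$ as $\|u\|\to\infty$. Let $h_j\asymp j^{-\theta}$, where $0<\theta d<1$. Put
$$\hat f_n(x)=\frac1n\sum_{j=1}^nh_j^{-d}K_d\Big(\frac{x-X_j^*}{h_j}\Big),\qquad v_n^2=\operatorname{Var}\hat f_n(x).$$

**Theorem 2.1.** (a) *Let $\{X_j\}$ be stationary and satisfy (2.1), and let $f_d$ be continuous and positive at $x$. Then $v_n^2=n^{o(1)}/(nh_n^d)$, and there is a constant $c\in[c_-,c_+]$ such that*
$$\limsup_{n\to\infty}\frac{\hat f_n(x)-E\hat f_n(x)}{v_n(2\log\log n)^{1/2}}=c\quad\text{a.s.}\tag{2.4}$$
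*In particular, $c=1$ if $r\ge\kappa$.*

(b) *Let $d=1$, $x=0$, $h_j=j^{-\theta}$, and let $K=K_1$ vanish outside $[-1,1]$. For each $c\in[1,c_+]$ there is a process as in* (a) *for which (2.4) holds with this $c$ and*
$$v_n^2\sim\frac{f_1(0)\int K^2}{(1+\theta)nh_n}.\tag{2.5}$$

**Remark 2.1.** The variance in (2.5) is that of independent data. Thus for every $r<\kappa$ the Wegman–Davies law can fail although the asymptotic variance is unchanged.

**Remark 2.2.** If $r>2\max(\alpha,\beta)$, then $\sum\rho(2^n)<\infty$ by Lemma 2.1 below, so $v_n^2=O(1/(nh_n^d))$ (see Shao, 1995). Part (a), whose proof applies to both signs, then gives the a.s. rate $(\log\log n/(nh_n^d))^{1/2}$.

### 2.2. Conditional density estimator

Let $\tilde f_n(x_1)$ be the estimator of $f_p(x_1)$ formed with $K_p$ and the same bandwidths. Put $\hat f_n(x_2|x_1)=\hat f_n(x)/\tilde f_n(x_1)$ and $m_n=E\hat f_n(x)/E\tilde f_n(x_1)$.

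**Theorem 2.2.** *In the setting of Theorem 2.1(a), let $f_p$ be continuous and positive at $x_1$. Then $m_n\to f(x_2|x_1)$ and, with the constant $c$ of (2.4),*
$$\limsup_{n\to\infty}\frac{\hat f_n(x_2|x_1)-m_n}{v_n(2\log\log n)^{1/2}}=\frac c{f_p(x_1)}\quad\text{a.s.}$$

### 2.3. Partial sums

Let $\{\xi_i\}$ be centred and not necessarily stationary. Put $S_n=\xi_1+\dots+\xi_n$ and $s_n^2=ES_n^2$. Assume that for some $\delta>0$ and all large $n$,
$$0<s_n\le n^{1/\delta},\qquad\max_{i\le n}\|\xi_i\|_\infty\le n^{-\delta}s_n.\tag{2.6}$$
This implies $\log s_n\asymp\log n$.

**Theorem 2.3.** (a) *Under (2.1) and (2.6) there is a constant $c\in[c_-,c_+]$ such that*
$$\limsup_{n\to\infty}\frac{S_n}{s_n(2\log\log n)^{1/2}}=c\quad\text{a.s.}\tag{2.7}$$

(b) *Every $c\in[c_-,c_+]$ occurs for some sequence satisfying (2.1) and (2.6).*

**Corollary 2.1.** *Conclusion* (a) *also holds for a centred stationary sequence satisfying (2.1), with $s_n\to\infty$ and $E|\xi_1|^q<\infty$ for some $q>2$.*

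**Remark 2.3.** For $\rho$-mixing, $c_-^2=\min(1,2r)$ and $c_+^2=\max_{j\ge0}2^j(1-jr)$. In general $\Psi(mb)=b+r(\pi_1+\dots+\pi_{m-1})$, and the last sum is the mean word length of the code of Tunstall (1967) with $m$ words. Reducing to $\rho$-mixing by Lemma 2.1 would give $c=1$ only for $r\ge\max(\alpha,\beta)$.

**Remark 2.4.** No novelty is claimed for Corollary 2.1 when $\alpha=\frac12$ and $r>\frac12$. We do not prove sharpness within the narrower classes of Corollary 2.1 and Theorem 2.2. Nor do we decide whether $c_-$ is attained in (2.4).

The letter $C$ denotes positive constants that may change from line to line. Besides classical inequalities for independent variables, we use two known results.

**Lemma 2.1** (Bradley and Bryc, 1985; Ibragimov, 1962). *For any two $\sigma$-algebras and $0<a<1$,*
$$\lambda_a\le C\lambda_\alpha^{\min(a/\alpha,(1-a)/\beta)},\qquad\lambda_a\le2\varphi^a,$$
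*where $\varphi=\sup\{|P(B|A)-P(B)|:A\in\mathscr A,\ B\in\mathscr B,\ P(A)>0\}$.*

**Lemma 2.2** (Royen, 2014). *A centred Gaussian measure $\gamma$ on $\mathbb R^n$ satisfies $\gamma(A\cap B)\ge\gamma(A)\gamma(B)$ for symmetric convex sets $A,B$. Consequently, if $\Phi$ is even and convex and $P\propto e^{-\Phi}\gamma$, every seminorm is stochastically smaller under $P$ than under $\gamma$.*

The positive results all follow from the next theorem.

**Theorem 2.4.** *Under (2.1) and (2.6), for every $y>0$,*
$$P\Big\{\max_{i\le n}|S_i|\ge s_n(2yt_n)^{1/2}\Big\}\le(\log n)^{-\Psi(y)+o(1)},\tag{2.8}$$
*and for $0<y<b$,*
$$P\{S_n\ge s_n(2yt_n)^{1/2}\}=(\log n)^{-y+o(1)}.\tag{2.9}$$

## 3. Proofs

By Lemma 2.1, $\rho(n)$ is bounded by a negative power of $\log n$. Let $Y_1,\dots,Y_k$ be centred functions of successive index intervals at mutual distance at least $g$. Repeated halving gives
$$(1-\rho(g))^{\lceil\log_2k\rceil}\sum EY_a^2\le E\Big(\sum Y_a\Big)^2\le(1+\rho(g))^{\lceil\log_2k\rceil}\sum EY_a^2.\tag{3.1}$$
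Apply this to residue classes modulo a large fixed $g$. For functions $\zeta_i$ of the individual terms we get
$$\operatorname{Var}\sum_{i\le n}\zeta_i\le n^{o(1)}\sum_{i\le n}\operatorname{Var}\zeta_i.\tag{3.2}$$
Under (2.6), deleting $\lceil n^{\delta/2}\rceil$ terms after time $m$ and using (3.1) with $k=2$ gives
$$\max_{m\le n}s_m\le(1+o(1))s_n.\tag{3.3}$$

**Lemma 3.1.** *For $u\ge0$,*
$$\max_{y+z=u;\ y,z\ge0}\{\alpha\Psi(y)+\beta\Psi(z)\}=\Psi(u)-\min(\kappa u,r).\tag{3.4}$$
*If $u>b$ and both $u$ and $b$ are multiples of $\eta$, the maximum is attained at positive multiples $y,z$ of $\eta$.*

**Proof.** The functions $\alpha\Psi$ and $\beta\Psi$ are concave, and linear on successive intervals of length $b$. The maximum is obtained by using these intervals in decreasing order of slope. The numbers $\alpha\pi_m$ and $\beta\pi_m$, $m\ge1$, are together the weights of the nonempty words. So the merged list of slopes is $1-\kappa,\ \kappa,\ \kappa\pi_2,\ \kappa\pi_3,\dots$. This differs from (2.2) only in its first entry, which proves (3.4). The first two entries come from different functions, which proves the last assertion. □

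**Lemma 3.2.** *Let $r',t>0$, and let $r'/\kappa$ be a multiple of $\eta>0$. Let $A_1,\dots,A_N$ be events with $P(A_i)\le e^{-\eta t}$ and*
$$\lambda_\alpha\big(\sigma(A_1,\dots,A_i),\sigma(A_{i+1},\dots,A_N)\big)\le e^{-(r'+\eta)t},\qquad i<N.$$
*Then $P(A_1\cap\dots\cap A_N)\le2^{N-1}\exp\{-t\Psi_{r'}(N\eta)\}$.*

**Proof.** We use induction on $N$. If $A$ is the intersection of the first $i$ events and $B$ that of the others, then
$$P(A\cap B)\le P(A)P(B)+e^{-(r'+\eta)t}P(A)^\alpha P(B)^\beta.$$
The first term is at most half of the asserted bound, because $\Psi_{r'}$ is subadditive. The same holds for the second term if $i$ is chosen as follows. When $N\eta>r'/\kappa$, take the maximizer in Lemma 3.1. Otherwise put a single event on the side with exponent $\kappa$, and use
$$r'+\eta+(1-\kappa)(N-1)\eta+\kappa\eta\ge N\eta.\qquad\square$$

The next lemma adapts the splitting argument of Ibragimov (1975). For an interval $I$, let $M(I)$ be the largest absolute value of a sum of the $\xi_i$ over an initial segment of $I$. Let $v(I)$ be the largest $L_2$ norm of such a sum.

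**Lemma 3.3.** *Let $q\ge6$ be even and let $|\xi_i|\le B$ on $I$. Then*
$$\|M(I)\|_q\le C\big(v(I)+B|I|^{3/q}\big),$$
*where $C$ depends only on $q$, $\alpha$ and $\lambda(\cdot)$.*

**Proof.** We fix a large integer $m$, and then $g$ large depending on $m$. The case $|I|\le m$ is trivial. Otherwise write $v=v(I)$ and cut $I$ from the left. A part ends as soon as its length reaches $\lceil|I|/m\rceil$ or the $L_2$ norm of its sum reaches
$$2m^{-1/2}(v+2mgB)+gB.$$
Let $Y_a$ be the sum over the part $I_a$ with its last $g$ terms deleted.

There are at most $2m$ parts. Otherwise at least $m$ of the first $2m$ would end for the second reason, and $\sum_{a\le2m}EY_a^2\ge4(v+2mgB)^2$. This contradicts (3.1), since $\|\sum_{a\le2m}Y_a\|_2\le v+2mgB$.

Put $\mu=\max_a\|M(I_a)\|_q$. Expand $E(Y_1+\dots+Y_l)^q$ and apply Lemma 2.1 to each mixed moment. For large $g$, this expectation differs by at most $\mu^q$ from its value for independent copies of the $Y_a$. Rosenthal's inequality, followed by summation of $q$th powers over $l$ and over the parts, gives
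$$\|M(I)\|_q\le C_1(v+B)+C_0m^{2/q}\mu.$$
Here $C_0$ depends only on $q$, while $C_1$ may depend on $m$ and $g$. Also $v(I_a)\le2m^{-1/2}v+C_1B$ and $|I_a|\le2|I|/m$. Choose $m$ so that $2C_0m^{2/q-1/2}\le\frac12$ and $C_0m^{2/q}(2/m)^{3/q}\le\frac12$. Induction on $|I|$ now gives the bound $2C_1v+C_2B|I|^{3/q}$ for a large enough $C_2$. □

**Proof of Theorem 2.4.** Write $t=t_n$. Fix $0<\varepsilon<r/4$, and put $k=\lfloor e^{\varepsilon t}\rfloor$ and $g=\lceil n^{\delta/2}\rceil$. Then $\lambda(g)\le e^{-rt+o(t)}$.

Cut $[1,n]$ into blocks, ending a block as soon as its sum has $L_2$ norm at least $s_nk^{-1/2}$. Delete the last $g$ terms of each block. By (3.1) and (3.3) there are at most $2k$ blocks, and the variances of the shortened sums add up to $(1+o(1))s_n^2$. The absolute values of the deleted terms total $o(s_n)$. For all large even $q$, Lemma 3.3 gives $\|M(I)\|_q\le Cs_nk^{-1/2}$ on each block $I$.

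Divide each shortened sum by $s_n$, truncate it at $k^{-1/4}$, centre it, and call the result $Y_a$. Then $|Y_a|\le2k^{-1/4}$ and $\sum EY_a^2\to1$. Since $q$ is arbitrary, outside an event whose probability is $O(e^{-At})$ for every $A$ we have
$$\frac{S_n}{s_n}=\sum_aY_a+o(1),\qquad\max_{i\le n}\frac{|S_i|}{s_n}\le\max_l\Big|\sum_{a\le l}Y_a\Big|+o(1).\tag{3.5}$$

For an interval $I$ of block indices put $Y(I)=\sum_{a\in I}Y_a$ and $V(I)=\sum_{a\in I}EY_a^2$. Let $Y'(I)$ be the corresponding sum of independent copies. The characteristic functions of $Y(I)$ and $Y'(I)$ differ by at most $Ck\lambda(g)$, and both variables are bounded by $4k$. A trapezoid function with top of length at most $8k$ and sides of width $\frac12$ is twice a convolution of two indicators. By Plancherel's theorem its Fourier transform has $L_1$ norm $O(k^{1/2})$. Hence, for large $n$ and all $I$ and $z$,
$$P\{Y'(I)\ge z+\tfrac12\}-e^{-rt/2}\le P\{Y(I)\ge z\}\le P\{Y'(I)\ge z-\tfrac12\}+e^{-rt/2},\tag{3.6}$$
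and likewise with the signs of the sums reversed.

To prove (2.8), take $r'<r$ and a small $\eta<\min(r/2,r-r',y)$ such that $r'/\kappa$ is a multiple of $\eta$. Let $N$ be the largest integer with $N\eta<y$. Put $u=\eta t+2$ and
$$A_I=\{|Y(I)|>(2uV(I))^{1/2}+1\}.$$
Bernstein's inequality and (3.6) give $P(A_I)\le e^{-\eta t}$.

Let $l_0=0$, and let $l_i$ be the first $l>l_{i-1}$ for which $A_{(l_{i-1},l]}$ occurs. Suppose that $l_N$ does not exist. Then each initial sum of the $Y_a$ splits into at most $N$ sums satisfying $|Y(I)|\le(2uV(I))^{1/2}+2$. By the Cauchy–Schwarz inequality its absolute value is at most $(1+o(1))(2N\eta t)^{1/2}$.

Thus, when (3.5) holds, the event in (2.8) forces $l_N$ to exist. There are at most $(2k)^N$ possible values of $(l_1,\dots,l_N)$. By Lemma 3.2 the probability in (2.8) is therefore at most
$$(4k)^N\exp\{-t\Psi_{r'}(N\eta)\}+O(e^{-At}).$$
Letting $\varepsilon\to0$, then $\eta\to0$, and then $r'\to r$ proves (2.8).

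In (2.9) only the lower bound remains. Take $y<y'<b$ and $\eta=y'/N$, with $N$ so large that $\eta<r/2$ and $\kappa y'+\eta<r$. Split the block indices into consecutive intervals $I_1,\dots,I_N$ with $V(I_i)\to1/N$. Put $A_i=\{Y(I_i)\ge(2\eta t/N)^{1/2}\}$. Kolmogorov's exponential bounds and (3.6) give $P(A_i)=e^{-\eta t+o(t)}$.

Intersect these events one at a time, from left to right if $\beta=\kappa$ and from right to left otherwise. If $B$ is the intersection so far and $A$ is the next event, then
$$P(A\cap B)\ge P(A)P(B)\{1-\lambda(g)P(B)^{-\kappa}P(A)^{\kappa-1}\}.$$
Inductively, the last factor tends to 1, because $\kappa y'+\eta<r$. Hence $P(\bigcap A_i)\ge e^{-y't+o(t)}$. On this intersection $\sum Y_a\ge(2y't)^{1/2}$. Use (3.5) and let $y'\downarrow y$. □

**Lemma 3.4.** *Assume (2.1) and (2.6). Let $n_j$ increase, with $\log n_j=j^{1+o(1)}$ and $s_{n_j}/s_{n_{j-1}}\to\infty$. Suppose that for some $a<1$ and all large $j$,*
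$$P\{S_{n_j}\ge s_{n_j}(2yt_{n_j})^{1/2}\}\ge j^{-a}.$$
*Then the upper limit in (2.7) is at least $y^{1/2}$ a.s.*

**Proof.** Put $g_j=\lceil n_j^{\delta/2}\rceil$ and $d_j=s_{n_j}(2yt_{n_j})^{1/2}$, and fix $\varepsilon>0$. By (2.6), $n_{j-1}+g_j<n_j$ for large $j$. Since $\Psi$ is unbounded, (2.8) gives
$$P\{|S_{n_{j-1}+g_j}|>\varepsilon d_j\}\le j^{-2}\quad\text{for large }j.$$
So the events $B_j=\{S_{n_j}-S_{n_{j-1}+g_j}\ge(1-\varepsilon)d_j\}$ have probability at least $j^{-a}/2$.

The mean of $\sum_{J<j\le2J}1_{B_j}$ tends to infinity with $J$. By (3.1) its variance is eventually at most twice its mean. Chebyshev's inequality shows that infinitely many $B_j$ occur a.s. By the Borel–Cantelli lemma, $S_{n_j}\ge(1-2\varepsilon)d_j$ infinitely often. □

**Proof of Theorem 2.3(a).** The tail $\sigma$-algebra of a mixing sequence is trivial, so the upper limit is a.s. constant.

Fix $a>1$ and let $n_j$ be the first $n$ with $s_n\ge a^j$. By (2.6), $s_{n_j}\sim a^j$ and $\log n_j\asymp j$. If $y>c_+^2$, the bounds (2.8) are summable along $n_j$. Together with (3.3) this gives $c\le ay^{1/2}$, and hence $c\le c_+$.

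For the lower bound, let $n_j$ be the first $n$ with $s_n\ge j!$. By (2.9), Lemma 3.4 applies to every $y<c_-^2$. □

**Proof of Corollary 2.1.** For a stationary $\rho$-mixing sequence with $s_n\to\infty$, the ratio $s_n^2/n$ is slowly varying (Ibragimov, 1975). Truncate $\xi_i$ at $i^{1/q}$ and centre it. Almost surely only finitely many terms are truncated, and the first $n$ centring constants total $O(n^{1/q})$. By (3.2), $s_n$ changes by at most $n^{1/q+o(1)}$. The new sequence satisfies (2.6), so Theorem 2.3(a) applies. □

**Proof of Theorem 2.1(a).** Put $W_j=h_j^{-d}K_d((x-X_j^*)/h_j)$ and $\xi_j=W_j-EW_j$, so that $s_n=nv_n$. This sequence satisfies (2.1). By Bochner's lemma, $EW_j\to f_d(x)$ and $EW_j^2\asymp j^{\theta d}$ for large $j$. Thus (3.2) gives $s_n^2\le n^{1+\theta d+o(1)}$.

For the converse, cut $[1,n]$ into blocks of length $l=\lfloor n^{\theta d/2}\rfloor$ and delete a fixed number $g$ of terms from the end of each. Since $W_j\ge0$, the variance of a shortened block sum is at least $\sum EW_j^2-(\sum EW_j)^2$. For full blocks inside $[n/2,n]$ this is at least $C^{-1}ln^{\theta d}$. Given $\varepsilon>0$, (3.1) shows for large $g$ that the sum of the retained terms has variance at least $n^{1+\theta d-\varepsilon}$. By (3.2) the sum of the deleted terms has variance at most $n^{1+\theta d/2+o(1)}$.

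Hence $s_n^2=n^{1+\theta d+o(1)}$. As $|\xi_j|\le Cj^{\theta d}$ and $\theta d<1$, condition (2.6) holds, and Theorem 2.3(a) gives (2.4). □

**Proof of Theorem 2.2.** Bochner's lemma gives $m_n\to f(x_2|x_1)$. The preceding proof, applied in dimension $p$ and with both signs, gives
$$|\tilde f_n-E\tilde f_n|\le n^{-(1-\theta p)/2+o(1)}=o(v_n)\quad\text{a.s.}$$
In particular $\tilde f_n\to f_p(x_1)$ a.s. The result follows from (2.4) and
$$\hat f_n(x_2|x_1)-m_n=\{(\hat f_n-E\hat f_n)-m_n(\tilde f_n-E\tilde f_n)\}/\tilde f_n.\qquad\square$$

Two more lemmas are needed to bound the mixing coefficients of the examples.

**Lemma 3.5.** *Let $\mu,\nu$ be probability measures. Let $(z^-,z^+)$ have a law proportional to $G\cdot(\mu\otimes\nu)$, with marginals at least $\mu/D$ and $\nu/D$. Suppose that $|G-1|\le\sum_lu_l(z^-)v_l(z^+)$ with $u_l,v_l\ge0$, and that*
$$\varepsilon:=\sum_l\|u_l\|_{L_{1/(1-a)}(\mu)}\|v_l\|_{L_{1/a}(\nu)}\le\tfrac12.$$
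*Then $\lambda_a(\sigma(z^-),\sigma(z^+))\le16D\varepsilon$.*

**Proof.** Centre $U(z^-)$ under $\mu$ and $V(z^+)$ under $\nu$. This leaves their covariance unchanged and at most doubles each norm. Hölder's inequality bounds the integrals of $UV$, $U$, $V$ and $1$ against $(G-1)\,\mu\otimes\nu$. It follows that
$$|\operatorname{Cov}(U,V)|\le(2\varepsilon+4\varepsilon^2)\|U\|_{L_{1/a}(\mu)}\|V\|_{L_{1/(1-a)}(\nu)}.$$
Passing to the true marginals costs a factor $D$. □

For $\alpha=\frac12$ the next lemma holds with $C=1$ and is due to Csáki and Fischer (1963). Its use for superposing independent processes is familiar from Bradley's counterexamples (see Bradley, 2007). Put $\lambda^*=\max(\lambda_\alpha,\lambda_{1/2})$.

**Lemma 3.6.** *If the $\sigma$-algebras $\mathscr A_j\vee\mathscr B_j$ are independent, then*
$$\lambda_\alpha\Big(\bigvee_j\mathscr A_j,\bigvee_j\mathscr B_j\Big)\le C\sup_j\lambda^*(\mathscr A_j,\mathscr B_j),$$
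*where $C$ depends only on $\alpha$.*

**Proof.** It suffices to treat finitely many $j$. By symmetry assume $q=1/\beta\ge2$. Call the supremum $\lambda$. The operator $R_jV=E(V|\mathscr A_j)-EV$, acting on complex $\mathscr B_j$-measurable $V$, has norm at most $2\lambda$ in both $L_q$ and $L_2$.

For complex $a,z$, the quantity
$$|a+z|^q-|a|^q-q|a|^{q-2}\operatorname{Re}(\bar az)$$
lies between two positive multiples, depending only on $q$, of $|a|^{q-2}|z|^2+|z|^q$. Hence there is $c_0=c_0(q)>0$ such that $\|a+\zeta R_jV\|_q\le\|a+V\|_q$ whenever $EV=0$ and $|\zeta|\le c_0/\lambda$. That is, $E+\zeta R_j$ is an $L_q$ contraction.

By Fubini's theorem, $F(\zeta)=\bigotimes_j(E+\zeta R_j)$ is also a contraction on this disc. If $\lambda<c_0$, Schwarz's lemma gives $\|F(1)-F(0)\|\le2\lambda/c_0$. This is the claim, since $F(1)$ is conditional expectation given $\bigvee\mathscr A_j$ and $F(0)$ is expectation. If $\lambda\ge c_0$, use $\lambda_\alpha\le2$. □

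**Proof of Theorem 2.1(b).** Independent data give $c=1$. By continuity, any $c\in(1,c_+]$ is the value of $c_+$ for some exponent in $[r,\kappa)$. So we may assume $r<\kappa$ and $c=c_+$. Put $y_*=c_+^2$, take $i_1=0$, and write in this proof
$$K_s(u)=h_s^{-1}K(-u/h_s),\qquad\sigma_n^2=\frac{n^{1+\theta}\int K^2}{2(1+\theta)}.$$

For $j\ge j_0$, with $j_0$ large, let
$$N_j=\lfloor\exp(j\log\log j)\rfloor,\qquad D_j=\{u:h_{N_{j+1}}<|u|\le h_{N_j}\}.$$
Let $D_{j_0-1}$ be the rest of $[-1,1]$, and put $q_j=|D_j|/2$. Write $E_j$ and $\operatorname{Var}_j$ for mean and variance under the uniform law on $D_j$. We build one stationary process $U^{(j)}$ with values in each $D_j$. For $j=j_0-1$ it is i.i.d. uniform.

*Step 1. The process $U^{(j)}$.* Suppressing $j$, put
$$t=\log\log N_j,\quad k=\lfloor t^{1/4}\rfloor,\quad\eta=y_*/k,\quad T=\lfloor(N_jN_{j+1})^{1/2}\rfloor,\quad L=q_jT,$$
and $\tau_i=\lfloor T(i/k)^{1/(1+\theta)}\rfloor$ for $0\le i\le k$. We have $N_{j+1}/N_j\sim t\sim\log j$. Hence, uniformly for $\tau_1\le s\le T$,
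$$\operatorname{Var}_jK_s\sim\frac{\int K^2}{2q_jh_s}.\tag{3.7}$$

Mark each integer independently with probability $k/L$, and call each mark *final* with probability $1/k$. Cutting $\mathbb Z$ after every mark gives *pieces*. Cutting only after final marks gives *cells*. Under the reference law, the $U_l$ are i.i.d. uniform on $D_j$ and independent of the marks.

A piece $I$ is an *$i$-success*, $1\le i\le k$, if $|I|\ge L/k^2$ and
$$\sum_{l\in I}(K_{\tau_i}(U_l)-E_jK_{\tau_i})\ge(2\eta t|I|\operatorname{Var}_jK_{\tau_i})^{1/2}.\tag{3.8}$$
It is a *success* if it is an $i$-success for some $i$. The standardized summands are $O(t)$, while $L$ exceeds a positive power of $T$. So by the Berry–Esseen theorem, (3.8) has reference probability $e^{-(1+o(1))\eta t}$, uniformly in $i$ and in $|I|\ge L/k^2$. Since $k\log k=o(t)$, for any $k$ or fewer given pieces,
$$P\{\text{at least }i\text{ successes}\mid\text{marks}\}\le e^{-i\eta t+o(t)},\qquad0\le i\le k.\tag{3.9}$$

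For a cell with at most $k$ pieces, let $R$ be its number of successes. For other cells put $R=0$. Define the nondecreasing function
$$w(i)=\exp\{t(i\eta-\Psi(i\eta))\}.$$
Then $w(i)=1$ for $i\eta\le b$, and $1\le w(R)\le e^{y_*t}$.

The law of $U^{(j)}$ is as follows. The marks keep their law. Given the marks, the cells are independent, and each has density $w(R)/Z$ with respect to the reference law. The normalizer $Z$ depends on the marks of the cell. This process is stationary.

Fix the marks and the values on at most two pieces of a cell. By (3.9), the conditional reference mean of $w(R)-1$ is at most
$$\sum_{i\le k,\ (i+2)\eta>b}w(i+2)e^{-i\eta t+o(t)}\le e^{-bt+o(t)}\le e^{-rt}.$$
Thus $1\le Z\le1+e^{-rt}$. Moreover, given the marks,
$$\text{any two pieces have joint density }1+O(e^{-rt})\text{ relative to the reference law.}\tag{3.10}$$

*Step 2. Mixing of $U^{(j)}$.* Let $\lambda_j^*(n)$ be the coefficient $\lambda^*$ of the marked process at lag $n$. Let $z^-$ and $z^+$ be the portions, at times $\le0$ and $\ge1$, of the cell containing time 1. The other cells are independent of this pair and of one another. So $\lambda_j^*(1)$ equals the coefficient between $z^-$ and $z^+$.

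Under the reference law $z^-$ and $z^+$ are independent, with laws $\mu_0$ and $\nu_0$, say. Leave out the piece containing time 1. Let $R^\pm$ count the successes in $z^\pm$ if $z^\pm$ has fewer than $k$ remaining pieces, and put $R^\pm=0$ otherwise. Then $R\le R^-+R^++1$. We apply Lemma 3.5 with
$$\mu\propto w(R^-)\mu_0,\qquad\nu\propto w(R^+)\nu_0,\qquad G=\frac{w(R)}{Zw(R^-)w(R^+)}.$$

With $\nu_0$-probability $1/k$ the cell ends with the omitted piece, and then $R\ge R^-$. The symmetric statement also holds. So we may take $D=2k$.

If $(R^-+R^++1)\eta\le b$, then $|G-1|\le e^{-rt}$. The complement is covered by at most $k^2$ rectangles $\{\eta R^-=y\}\times\{\eta R^+=z\}$ with $y+z>b-\eta$. On such a rectangle,
$$|G-1|\le\exp\{t(\Psi(y)+\Psi(z)-\Psi(y+z))+\eta t\}.$$
By (3.9) its sides have $\mu$- and $\nu$-measures at most $e^{-t\Psi(y)+o(t)}$ and $e^{-t\Psi(z)+o(t)}$. Its contribution to $\varepsilon$ in Lemma 3.5 is therefore at most
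$$\exp\{-t(\Psi(y+z)-a\Psi(y)-(1-a)\Psi(z))+o(t)\}.$$
By (3.4) this is at most $e^{-rt+o(t)}$ for $a=\alpha$ and for $a=\beta$, and hence also for $a=\frac12$. Consequently
$$\lambda_j^*(1)\le e^{-rt+o(t)}.\tag{3.11}$$

Given any past, the next time carries a final mark with probability at least $\epsilon_j=e^{-y_*t}/(2L)$, and the process then starts afresh. Doeblin's argument bounds the $\varphi$-coefficient at lag $n$ by $(1-\epsilon_j)^{n-1}$. By Lemma 2.1,
$$\lambda_j^*(n)\le2(1-\kappa\epsilon_j)^{n-1}.\tag{3.12}$$

*Step 3. The process $X$.* Take the $U^{(j)}$ independent. Independently of them, let $J=\{J_s;s\in\mathbb Z\}$ be i.i.d. with $P(J_s=j)=q_j$. Define $\Lambda_j(0)=0$ and $\Lambda_j(s)-\Lambda_j(s-1)=1\{J_s=j\}$, and set
$$X_s=U^{(j)}_{\Lambda_j(s)}\quad\text{when }J_s=j.$$
This process is stationary. By (3.10) its density is continuous at 0, with value $\frac12$ there.

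Conditioning on $J_1,\dots,J_{n-1}$ changes neither the law of $(X_s)_{s\le0}$ nor that of $(X_s)_{s\ge n}$. Lemma 3.6 therefore gives
$$\lambda(n)\le CE\sup_j\lambda_j^*(1+\Lambda_j(n-1)).$$
For indices $j$ with $T>n^{1/2}$, use (3.11). There are $O(\log n)$ other indices. For each of them, (3.12) bounds the expected coefficient by $2\exp\{-\kappa\epsilon_jq_j(n-1)\}$, which is at most $\exp(-n^{1/3})$ for large $n$. Hence (2.1) holds, and part (a) applies to $X$. Let $S_n$ be the centred sum of the $K_s(X_s)$, $s\le n$, and let $s_n^2$ be its variance.

*Step 4. The variance.* Put
$$H_j(n)=\sum_{s\le n,\ J_s=j}(K_s(X_s)-E_jK_s),\qquad V_j=\sum_{s\le n,\ J_s=j}\operatorname{Var}_jK_s.$$
Only $s<N_{j+1}$ contribute, because of the support of $K$. Let $P_j$ be the number of pieces of $U^{(j)}$ meeting $[1,\Lambda_j(N_{j+1})]$.

Split $H_j$ along these pieces, and use (3.10) and the Cauchy–Schwarz inequality. Given $J$ and the marks, $H_j$ has mean $O(e^{-rt}(P_jV_j)^{1/2})$ and second moment $V_j+O(e^{-rt}P_jV_j)$. Moreover,
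$$E(P_jV_j)\le\{1+(k/L)(1+q_jN_{j+1})\}EV_j\le tEV_j,$$
$$EV_j\le C\min\{N_{j+1}^{1+\theta},\ n^{1+\theta},\ N_j^{-\theta}n^{1+2\theta}\}.$$
Thus $\sum_j(EV_j)^{1/2}=O(\sigma_n)$, and each fixed term is bounded in $n$. It follows that
$$\Big\|\sum_jE(H_j|J)\Big\|_2=o(\sigma_n),\qquad\sum_jE\operatorname{Var}(H_j|J)=\sum_jEV_j+o(\sigma_n^2).$$
The $H_j$ are independent given $J$. So $s_n^2$ differs by $o(\sigma_n^2)$ from its value for i.i.d. uniform data on $[-1,1]$. Hence $s_n\sim\sigma_n$, which is (2.5). We have also shown that $\sup_j\|H_j(n)\|_2=O(\sigma_n)$.

*Step 5. Large values.* Fix $0<y<y_*$, and put $m=\lfloor y/\eta\rfloor$ and $n_j=\tau_m$. Let $\tau(s)$ be the least $\tau_i\ge s$. Continuity of dilations in $L_2$ gives
$$\sum_{s\le T}\int(K_s-K_{\tau(s)})^2=o(\sigma_T^2).$$
By the inequalities of Kolmogorov and Markov, and by Step 4, the following hold with probability tending to 1, for a suitable nonrandom $o(\cdot)$:
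$$\max_{s\le T}|\Lambda_j(s)-q_js|\le L/k^3,$$
$$\sum_{s\le T,\ J_s=j}\operatorname{Var}_j(K_s-K_{\tau(s)})=o(\sigma_T^2),$$
$$|S_{n_j}-H_j(n_j)|\le\sigma_Tt^{1/4}.$$
They involve only $J$ and the processes other than $U^{(j)}$. Condition on these, with all three relations in force.

Now require that $(0,2L]$ contain exactly $m+1$ marks of $U^{(j)}$, one in each interval $(q_j\tau_i,q_j\tau_i+L/k^3]$, $0\le i\le m$, and that just the first and last be final. This has probability $e^{-O(k\log k)}=e^{-o(t)}$ and produces a cell with $m$ pieces. Given such marks, the probability that its $i$th piece is an $i$-success for every $i\le m$ is
$$Z^{-1}w(m)e^{-m\eta t+o(t)}=e^{-t\Psi(y)+o(t)}.$$

Let $H'$ be the sum of the $m$ corresponding left sides of (3.8). By (3.7), each right side is at least $(1-o(1))\sigma_T(2\eta t/k)^{1/2}$. So on the event just described,
$$H'\ge(1-o(1))\sigma_{n_j}(2yt)^{1/2}.$$

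Under the reference law, $H_j(n_j)-H'$ is a sum of independent centred terms of size $O(T^\theta)$. Its variance is $o(\sigma_T^2)$. Indeed, the replacement of $K_s$ by $K_{\tau(s)}$ was controlled above, and only $O(L/k^2)$ indices are affected by the displacement of the piece boundaries. Each of these contributes $O(1/(q_jh_T))$.

This difference involves at most three cells, so the true conditional law has density at most $e^{3y_*t}$ relative to the reference law. By Bernstein's inequality, the conditional probability that $|H_j(n_j)-H'|>\varepsilon\sigma_Tt^{1/2}$ is $O(e^{-At})$ for all $\varepsilon,A>0$. We conclude that for every $\varepsilon>0$,
$$P\{S_{n_j}\ge(1-\varepsilon)s_{n_j}(2yt_{n_j})^{1/2}\}\ge j^{-\Psi(y)+o(1)}.$$
Since $\Psi(y)<1$, Lemma 3.4 applies. Letting $\varepsilon\downarrow0$ and $y\uparrow y_*$ shows that the constant in (2.4) is at least $c_+$. Part (a) gives equality. □

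**Proof of Theorem 2.3(b).** The summands in Theorem 2.1(b) give all values in $[1,c_+]$. Let $c_-\le c<1$.

Let $\gamma$ be the law of an i.i.d. standard normal sequence $z=(z_i)_{i\ge1}$. Starting from a large $n_1$, define
$$u_j=\log\log n_j,\qquad n_{j+1}=\lceil n_j(1+u_j^{-1/10})\rceil,\qquad I_j=(n_j/u_j,n_j].$$
Then $u_j\sim\log j$. With $I$ ranging over intervals of integers, put
$$M_j(z)=n_j^{-1/2}\max_{I\subset I_j}\Big|\sum_{i\in I}z_i\Big|,\qquad a_j=c(2u_j)^{1/2},\qquad\Phi_j=u_j^{3/5}(M_j-a_j)_+.$$
For a finite set $F$ of indices let $P_F\propto\exp(-\sum_{j\in F}\Phi_j)\gamma$. Lemma 2.2 applies to each $P_F$.

Under $\gamma$, the largest absolute interval sum among $l$ consecutive coordinates has mean at most $4l^{1/2}$ and is $l^{1/2}$-Lipschitz. Gaussian concentration gives
$$\gamma\{\text{this maximum}\ge4l^{1/2}+s\}\le e^{-s^2/(2l)},\qquad s\ge0.\tag{3.13}$$

*Mixing.* Split $z=(z^-,z^+)$ after a large time $m$, and put $t=\log\log m$. Let $F'$ consist of those $j\in F$ for which $I_j$ meets both sides. Then $|F'|\le t^{1/5}$, and $u_j\sim t$ on $F'$. Under $P_{F\setminus F'}$ the two sides are independent, with laws $\mu_0$ and $\nu_0$. Put
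$$\Phi=\sum_{j\in F'}\Phi_j,\qquad\Phi^-=\Phi(z^-,0),\qquad\Phi^+=\Phi(0,z^+).$$
We apply Lemma 3.5 with $\mu\propto e^{-\Phi^-}\mu_0$, $\nu\propto e^{-\Phi^+}\nu_0$ and $G=e^{\Phi^-+\Phi^+-\Phi}$. By (3.13) and Lemma 2.2, the normalizing constants tend to 1.

We have $\Phi\le\Phi^-+\sum_{j\in F'}u_j^{3/5}M_j(0,z^+)$, and the same with the sides exchanged. Jensen's inequality therefore allows $D=\exp(Ct^{4/5})$. Since $\Phi\ge\max(\Phi^-,\Phi^+)$,
$$|G-1|\le e^{\beta\Phi^-}e^{\alpha\Phi^+}1\{\Phi>0\}.$$

The set $\{\Phi>0\}$ is covered by the $O(t)$ rectangles
$$A\times B=\{M_j(z^-,0)\ge i\}\times\{M_j(0,z^+)\ge a_j-i-1\},$$
where $j\in F'$ and $0\le i\le\lceil a_j\rceil$. The two portions of $I_j$ have total length at most $n_j$. Hence (3.13), Lemma 2.2 and the Cauchy–Schwarz inequality give
$$\mu_0(A)\nu_0(B)\le e^{-(a_j-9)^2/2}=e^{-c^2t+o(t)}.$$
Each rectangle contributes at most $C\mu_0(A)^\beta\nu_0(B)^\alpha\le C(\mu_0(A)\nu_0(B))^\kappa$ to $\varepsilon$. Thus, under $P_F$ and uniformly in $F$,
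$$\lambda_\alpha(\sigma(z^-),\sigma(z^+))\le(\log m)^{-\kappa c^2+o(1)}.\tag{3.14}$$

By Lemma 2.2 the laws $P_{\{1,\dots,J\}}$ are tight. Let $P$ be a weak limit point as $J\to\infty$. It is symmetric and inherits the domination of seminorms. It also inherits (3.14), first for bounded continuous functions of finitely many coordinates and then by approximation. The coefficient between $\mathscr F_1^l$ and $\mathscr F_{l+n}^\infty$ is bounded by that of the split at $m=l+n-1\ge n$. So $P$ satisfies (2.1) with the exponent $\kappa c^2\ge r$.

*Variance.* Put $Z_n=z_1+\dots+z_n$. By domination, $EZ_n^2\le n$. Remove from $F$ all $j$ for which $I_j$ meets $(n/t_n,n]$. There are at most $t_n^{1/5}$ of them. By (3.13) this changes $P_F$ by $o(1)$ in total variation, uniformly in $F$. After the removal the coordinates in $(n/t_n,n]$ are i.i.d. standard normal. Hence $n^{-1/2}Z_n$ is asymptotically standard normal under $P$, and so $EZ_n^2\sim n$.

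*Upper limit.* For large $j\in F$ we have $P_{F\setminus\{j\}}(\Phi_j=0)\ge\frac12$. Therefore
$$P_F\{M_j>a_j+u_j^{9/20}\}\le2\exp(-u_j^{21/20}).$$
This bound passes to $P$ and is summable in $j$. Domination also gives
$$P\{|Z_{\lfloor n_j/u_j\rfloor}|>2n_j^{1/2}\}\le2e^{-2u_j},$$
which is summable. Since $n_j/n_{j-1}\to1$, the Borel–Cantelli lemma yields $\limsup|Z_n|/(2nt_n)^{1/2}\le c$ a.s.

Finally put $\xi_i=z_i1\{|z_i|\le i^{1/4}\}$. These variables are centred and $\sum\|\xi_i-z_i\|_2<\infty$. So $s_n^2\sim n$, condition (2.6) holds, and the upper limit in (2.7) is at most $c$. Part (a), applied with the exponent $\kappa c^2$, shows that it is at least $c$. □
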